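# WHAT THE DISTANCE TO A SINGULARITY DECIDES: A SHORT PROOF OF THE SCALING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent scaling law bounds the error of a positive quadrature rule on a bounded singular integrand by a power of the rule's discrepancy. It covers point singularities on spheres in Sobolev norms, and point singularities and polygonal jumps in the square in Hardy–Krause variation. Its proof treats the three cases separately, and on spheres it uses dyadic shells and an almost-orthogonality estimate. We prove all three by one shorter argument. We flatten the integrand near its singular set and bound the norm of the result by a single integral of the distance to that set. This integral gives every exponent and both borderline logarithms. The argument needs only pointwise derivative bounds and the volume of neighbourhoods of the singular set. It therefore also gives the predicted upper bound, with exponent $1/(\tau+\frac12)$ in $H^\tau$, for jumps across smooth hypersurfaces of closed manifolds. A separate short argument recovers sharpness in the three original cases when the singularity is nondegenerate.

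> *"It is an error to believe that rigor in the proof is the enemy of simplicity."*
> — David Hilbert, *Mathematical Problems* (1900; trans. Newson, 1902)

## 1 INTRODUCTION

Quasi-Monte Carlo error bounds have the form $|Qa-Pa|\le\|a\|_H D$, where $P$ is a law, $Q$ is a rule and $D$ is its discrepancy. They say nothing when $\|a\|_H=\infty$, as happens for the gradient of the squared distance at the cut locus of a sphere. The paper *What a point set knows about a Riemannian minimizer* (Anonymous, under review; below, "the source") determines what remains true if the weights are positive.

Its main theorem (Theorem 3.3, in full Theorems D.6 and D.10) concerns a singularity of order $m\ge0$ on a set of codimension $c$. In three settings it bounds the error by a multiple of

$$\Psi(D)=\begin{cases}D^{(m+c)/(c+\beta)},& m<\beta,\\ D\,(1+\log(1/D))^{1/q},& m=\beta.\end{cases}\tag{1}$$

Here $q=2$ for Sobolev norms, $q=1$ for Hardy–Krause variation, and $\beta$ depends on the norm and on $c$. We ask: *how little does one need to know about the singularity to prove this?*

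It is enough to know the distance $\varrho$ to the singular set. Replace the singular function $s$ near that set by a constant:

$$f_\pm=(1-\chi)\,s\pm(3r)^m\chi,$$

where $\chi$ is a cutoff at distance about $r$. Up to normalization, $f_-\le s\le f_+$, and the $j$-th derivatives of $f_\pm$ are $O((r+\varrho)^{m-j})$. Lemma 2.2 shows that this pattern persists for a norm of any order $\tau>m$, integer or not:

$$\|f_\pm\|_H\le C\,\|(r+\varrho)^{m-\tau}\|_{L^q}.$$

What is left is to evaluate the right side and choose $r$.

This replaces the source's dilation lemma, its dyadic decomposition, its almost-orthogonality estimate, its bounds on the node mass near the singularity, and its two separate constructions in the square. The borderline $m=\beta$ needs no argument of its own. It also needs only $\lceil\tau\rceil$ derivatives, where the source assumes more than $2\tau+d$. No result of the source is used.

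**Relation to prior work.** The law and its sharpness are due to the source, which contains the only earlier proof we know. We keep its plan of enclosing the integrand between two regular functions and balancing their norms against their gap. That plan is classical one-sided approximation (Vaaler, 1985), and its polygonal case goes back to the isotropic discrepancy (Kuipers & Niederreiter, 1974).

Colzani, Gigante & Travaglini (2011) enclose indicator functions with a gap governed by the distance to the boundary, and measure the boundary by Minkowski content. We take that viewpoint from them; see also Brandolini et al. (2014). Following Wolff, Marzo & Mas (2021) pass from a Sobolev discrepancy to the cap discrepancy, a codimension-one estimate related to Corollary 4.1.

The ingredients of Lemma 2.2 are standard. These are the description of Sobolev norms by differences (Stein, 1970) and the separation of short steps from long ones. Derivative bounds by powers of a distance are the setting of Kondratiev spaces, for which embedding theorems are known (Hansen, Scharf & Schneider, 2024). Wu (2026) estimates Sobolev norms near a point singularity by summing dyadic pieces. Our contribution is to reduce the whole law to one inequality of this kind, with a direct proof.

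In the lower bounds, the idea of perturbing $P$ and then sampling is the source's. Haar functions as test functions for discrepancy go back to Roth (1954).

## 2 THE DISTANCE TO THE SINGULAR SET

**Setting.** A *positive rule* is a finitely supported probability measure. We treat two settings together.

**(S)** $\Omega$ is a closed Riemannian manifold of dimension $d\ge1$, and $P$ is its normalized volume. We take $H=H^\tau(\Omega)$ with $\tau>d/2$, and $q=2$. For a positive rule $Q$, put $D=\sup\{|Qa-Pa|:\|a\|_H\le1\}$. We fix a smooth chart $\psi:B(0,3)\to\Omega$, which on $\mathbb S^d$ is $\operatorname{Exp}_p$. Functions on $X=\mathbb R^d$ that vanish outside $\bar B(0,2)$ are regarded as functions on $\Omega$ through $\psi$ and extension by zero.

**(K)** $\Omega=X=[0,1]^d$, $P$ is Lebesgue measure, and $\|\cdot\|_H=V_{\rm HK}$ is Hardy–Krause variation. We put $\tau=d$ and $q=1$. The rule $Q$ has equal weights and nodes in $[0,1)^d$, and $D$ is its star discrepancy.

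In both settings $|Qa-Pa|\le\|a\|_HD$ and $D>0$. Put $k=\lceil\tau\rceil$ and $\Lambda=B(0,k+2)\subset\mathbb R^d$. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences.

**Definition 2.1** (order and codimension). Let $m\ge0$ and $c>0$. A function $s:X\to\mathbb R$ has *type $(m,c)$ with constants $B,M$* if there is a nonempty compact set $\Sigma\subset X$ such that $s$ is $C^k$ off $\Sigma$ and, with $\varrho=\operatorname{dist}(\cdot,\Sigma)$,

$$|\partial^\alpha s|\le B\varrho^{\,m-|\alpha|}\quad\text{on }X\setminus\Sigma,\ \ |\alpha|\le k,\tag{2}$$

$$\operatorname{vol}\{z\in\mathbb R^d:\varrho(z)<t\}\le Mt^c\quad\text{for }0<t\le1.\tag{3}$$

On $\Sigma$ we require $|s|\le B$ if $m=0$, and $s=0$ if $m>0$. In (S) we also require that $\bar B(0,1)$ contain $\Sigma$ and the support of $s$.

**Lemma 2.2** (the norm is an integral; Appendix B.1). *Let $0\le m<\tau$, and let $\delta:\mathbb R^d\to(0,\infty)$ be 1-Lipschitz with $\delta(0)\le d+1$. Let $f\in C^k(X)$ satisfy $|\partial^\alpha f|\le\delta^{m-|\alpha|}$ for $|\alpha|\le k$. In (S), let $f$ vanish outside $\bar B(0,2)$. Then*

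$$\|f\|_H^q\le C\int_\Lambda\delta^{\,q(m-\tau)}\,dz,$$

*with $C$ independent of $f$ and $\delta$.*

## 3 ONE SCALING LAW FOR BOTH NORMS

Put $\beta=\tau-c/q$, and define $\Psi$ by (1).

**Theorem 3.1** (scaling law; Appendix B.2). *In setting (S) or (K), let $g=a+s$, where $\|a\|_H<\infty$ and $s$ has type $(m,c)$ with constants $B,M$. If $0\le m\le\beta$ and $D\le1$, then*

$$|Qg-Pg|\le\|a\|_H\,D+CB\,\Psi(D).$$

*The constant $C$ depends only on $d,\tau,m,c,M$ and, in (S), on $\Omega$ and the chart. On $\mathbb S^d$ it does not depend on $p$.*

The main theorem of the source follows, in the full form stated in its appendix.

**Corollary 3.2** (the three cases; Appendix B.3). *Let $g=a+s$ with $\|a\|_H\le A$, and let $D\le1$.*

*(i)* Sphere. *Let $\tau>d/2$ and $0\le m\le\tau-d/2$. Let $s$ vanish outside $B(p,\pi/4)\subset\mathbb S^d$, with*

$$s(\operatorname{Exp}_pz)=\sum_{j=1}^Jb_j(z)\,|z|^{m_j}\,\omega_j(z/|z|),\qquad m_j\ge m.$$

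*Here $b_j\in C_c^k(B(0,\pi/4))$ and $\omega_j\in C^k(\mathbb S^{d-1})$ have $C^k$ norms at most $B_0$. If some $m_j=0$, then $s(p)$ is any number of modulus at most $JB_0^2$. Every positive rule satisfies*

$$|Qg-Pg|\le AD+C\begin{cases}D^{(m+d)/(\tau+d/2)},&m<\tau-d/2,\\ D\,(1+\log(1/D))^{1/2},&m=\tau-d/2,\end{cases}$$

*where $C$ depends only on $d,\tau,m,J,B_0$ and the $m_j$.*

*(ii)* Point in the square. *Let $U\subset(0,1)^2$ be an open neighbourhood of $u_0$, and let $Z:U\to\mathbb R^2$ be a $C^2$ diffeomorphism onto its image with $Z(u_0)=0$. Let $s=b\,\omega(Z/|Z|)$, with $b\in C_c^2(U)$, $\omega\in C^2(\mathbb S^1)$ and $|s(u_0)|\le\|b\|_\infty\|\omega\|_\infty$. Every point set satisfies*

$$|Qg-Pg|\le AD+CD\,(1+\log(1/D)),$$

*where $C$ depends only on $b,\omega,Z$.*

*(iii)* Polygons in the square. *Let $s=\sum_{j=1}^Jb_j\mathbf 1_{\Pi_j}$, with convex polygons $\Pi_j\subset[0,1]^2$ and $b_j\in C^2([0,1]^2)$. Every point set satisfies*

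$$|Qg-Pg|\le AD+CD^{1/2},$$

*where $C$ depends only on $J$ and $\max_j\|b_j\|_{C^2}$.*

**Where the exponent comes from.** By (3), the integral of Lemma 2.2 with $\delta=r+\varrho$ is at most a multiple of $\int_r^1t^{q(m-\beta)}\,dt/t$. Its $q$-th root is $O(r^{m-\beta})$ for $m<\beta$ and $(\log(1/r))^{1/q}$ for $m=\beta$. The gap between $f_+$ and $f_-$ has integral $O(r^{m+c})$. The choice $r\asymp D^{1/(c+\beta)}$ then gives (1).

Table 1: **Four cases of Theorem 3.1.**

| space and singular set | $\tau$ | $q$ | $c$ | $\beta$ | $\Psi(D)$ for $m=0$ |
|---|---|---|---|---|---|
| $\mathbb S^d$, a point | $>d/2$ | 2 | $d$ | $\tau-d/2$ | $D^{d/(\tau+d/2)}$ |
| square, a point | 2 | 1 | 2 | 0 | $D(1+\log(1/D))$ |
| square, polygon edges | 2 | 1 | 1 | 1 | $D^{1/2}$ |
| closed manifold, smooth hypersurface | $>d/2$ | 2 | 1 | $\tau-1/2$ | $D^{1/(\tau+1/2)}$ |

The source also proves that the first three rows are optimal (its Theorems D.11 and D.12). The proof of the law does not need this, but it too can be shortened.

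**Theorem 3.3** (sharpness; Appendix C). *Let $g=a+s$ with $\|a\|_H<\infty$ and $s$ bounded and measurable. Assume one of the following.*

*(i) On $\mathbb S^d$, $s$ vanishes outside $B(p,\pi/4)$ and $s\circ\operatorname{Exp}_p=bS$, where $S(z)=|z|^m\omega(z/|z|)$ and $0\le m\le\tau-d/2$. The functions $b,\omega$ are continuous, $b(0)\ne0$, and $S$ is not almost everywhere equal to a polynomial.*

*(ii) In the square, $s$ is as in Corollary 3.2(ii), with $b(u_0)\neq0$ and $\omega$ nonconstant.*

*(iii) Near an interior point $u_1$ of the square, $s=b_0+b_1\mathbf 1_\Pi$. The functions $b_0,b_1$ are continuous, $b_1(u_1)\ne0$, and $\Pi$ is a half-plane whose boundary contains $u_1$ and is parallel to neither axis.*

*Then there are equal-weight rules with distinct nodes such that $D\to0$ and $|Qg-Pg|\ge\kappa\Psi(D)$. Here $\Psi$ is the function in the corresponding part of Corollary 3.2. The nodes can avoid any prescribed null set.*

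## 4 GEOMETRY ENTERS THROUGH VOLUME

The source predicts the exponent $1/(\tau+\frac12)$ for cut loci of codimension one, and leaves open a dilation lemma in tubular neighbourhoods that would prove it. Theorem 3.1 sees the singular set only through (3), so no such lemma is needed.

**Corollary 4.1** (jumps across a hypersurface; Appendix B.3). *In setting (S), let $\Gamma\subset\Omega$ be a compact smooth hypersurface. Let $g$ be bounded, and $C^k$ off $\Gamma$ with bounded derivatives up to order $k$. Then every positive rule with $D\le1$ satisfies $|Qg-Pg|\le C_g\,D^{1/(\tau+1/2)}$.*

For example, on $\mathbb{RP}^d$ the cut locus of $x$ is a projective hyperplane. Its complement lifts to an open hemisphere, on whose closure the spherical $\operatorname{Log}_x$ is smooth. The corollary therefore applies to each component of the Fréchet gradient $-\operatorname{Log}_x$, with any bounded choice of values on the cut locus.

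## 5 DISCUSSION

The three cases of the law differ only in the numbers $\tau,q,c$. In particular, the two powers of the borderline logarithm are the $q$-th roots of one integral.

Two limits should be noted. We prove sharpness only for the three original cases. For a general cut locus, conditions (2) and (3) must still be checked, and we have not done this in the presence of conjugate points.

## HOW THE APPENDIX IS ORGANIZED

Appendix A records the textbook facts we use. Appendix B is the complete proof of the law and its corollaries. Appendix C proves sharpness and is independent of Appendix B.

## A PRELIMINARIES

**Hardy–Krause variation.** In (K), the bound $|Qa-Pa|\le V_{\rm HK}(a)D$ is the Koksma–Hlawka inequality (Kuipers & Niederreiter, 1974, Ch. 2). For $f\in C^d([0,1]^d)$, $V_{\rm HK}(f)$ is the sum, over nonzero $\alpha\in\{0,1\}^d$, of the integral of $|\partial^\alpha f|$ over the face where $u_i=1$ whenever $\alpha_i=0$. Applying $|\phi(1)|\le\int_0^1(|\phi|+|\phi'|)$ in each frozen variable gives

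$$V_{\rm HK}(f)\le2^d\sum_{\alpha\in\{0,1\}^d}\int_{[0,1]^d}|\partial^\alpha f|.\tag{4}$$

**Sobolev norms in charts.** We use three standard facts (Triebel, 1992, Ch. 7).

- If $f$ vanishes outside $\bar B(0,2)$, then $\|f\|_{H^\tau(\Omega)}\le C\|f\|_{H^\tau(\mathbb R^d)}$.
- For fixed $\zeta\in C_c^\infty(B(0,3))$, we have $\|\zeta\cdot(a\circ\psi)\|_{H^\tau(\mathbb R^d)}\le C\|a\|_{H^\tau(\Omega)}$.
- Since $\tau>d/2$, the embedding $H^\tau(\Omega)\subset C(\Omega)$ is compact.

Only the first is needed for the law. The density of $P$ in the chart is bounded above and below on $\bar B(0,2)$. On the sphere, rotation invariance makes all these constants independent of $p$.

**Differences.** Let $\Delta_hf(z)=f(z+h)-f(z)$. For an integer $\ell>\tau$,

$$\|f\|_{H^\tau(\mathbb R^d)}^2\asymp\|f\|_{L^2}^2+\int_{\mathbb R^d}\int_{|h|\le1}\frac{|\Delta_h^\ell f(z)|^2}{|h|^{d+2\tau}}\,dh\,dz.\tag{5}$$

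Indeed, by Plancherel's theorem and a change of variables in $h$, the right side is the integral of $|\hat f(\xi)|^2$ against

$$1+|\xi|^{2\tau}\int_{|h|\le|\xi|}|e^{ih_1}-1|^{2\ell}\,|h|^{-d-2\tau}\,dh.$$

The last integral is bounded because $0<\tau<\ell$, and it is bounded below for $|\xi|\ge1$.

## B THE SCALING LAW: PROOFS

### B.1 The norm is an integral

*Proof of Lemma 2.2.* Since $\delta\le C$ on $\Lambda$, we have $|\partial^\alpha f|\le C\delta^{m-\tau}$ there for every $|\alpha|\le\tau$. This proves the lemma in (K), by (4), and in (S) when $\tau$ is an integer. It also bounds the $L^2$ term of (5).

It remains to treat (S) with $m<\tau<k$. Fix $z$ and write $\delta_0=\delta(z)$.

- If $|h|\le\delta_0/(2k)$, then $\delta\ge\delta_0/2$ on the segment $[z,z+kh]$. The bound on the $k$-th derivatives gives $|\Delta_h^kf(z)|\le C|h|^k\delta_0^{m-k}$.
- If $|h|>\delta_0/(2k)$, then $\delta\le3k|h|$ on that segment. The bound $|f|\le\delta^m$ gives $|\Delta_h^kf(z)|\le C|h|^m$.

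Hence

$$\int_{\mathbb R^d}\frac{|\Delta_h^kf(z)|^2}{|h|^{d+2\tau}}\,dh\le C\delta_0^{2(m-k)}\int_0^{\delta_0/(2k)}t^{2(k-\tau)}\frac{dt}t+C\int_{\delta_0/(2k)}^\infty t^{2(m-\tau)}\frac{dt}t\le C\delta_0^{2(m-\tau)}.$$

For $|h|\le1$ and $z\notin\bar\Lambda$ the difference vanishes. Integrate over $z\in\Lambda$ and use (5) with $\ell=k$. ∎

### B.2 The law

*Proof of Theorem 3.1.* The term $a$ contributes at most $\|a\|_HD$. By homogeneity assume $B=1$. Let $0<r\le1/3$ and $\delta=r+\varrho$.

*Flatten.* Let $\chi$ be the convolution of $\mathbf 1_{\{\varrho<2r\}}$ with a standard mollifier supported in $B(0,r)$. Then $0\le\chi\le1$ and $|\partial^\alpha\chi|\le Cr^{-|\alpha|}$. Also $\chi=1$ where $\varrho\le r$, and $\chi=0$ where $\varrho\ge3r$. Put

$$f_\pm=(1-\chi)\,s\pm(3r)^m\chi\in C^k(X).$$

In (S) these functions vanish outside $\bar B(0,2)$. Since $|s|\le(3r)^m$ wherever $\chi\ne0$, condition (3) gives

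$$f_-\le s\le f_+,\qquad P(f_+-f_-)\le Cr^{m+c}.\tag{6}$$

Moreover, $|\partial^\alpha f_\pm|\le C\delta^{m-|\alpha|}$ for $|\alpha|\le k$. Where $\varrho<r$, the functions equal $\pm(3r)^m$ and $\delta\asymp r$. Where $\varrho>3r$, they equal $s$ and $\delta\asymp\varrho$. In between, $r\asymp\varrho\asymp\delta$, and the bound follows from (2) and the product rule.

*Integrate.* Put $\theta=q(\tau-m)\ge c>0$, so that $c-\theta=q(m-\beta)$. Since $\delta\ge r$ and $\delta\ge\varrho$,

$$\delta^{-\theta}\le1+\theta\int_r^1\mathbf 1_{\{\varrho<t\}}\,t^{-\theta}\,\frac{dt}t.$$

Lemma 2.2 and (3) therefore give

$$\|f_\pm\|_H^q\le C\Big(1+\int_r^1t^{\,q(m-\beta)}\frac{dt}t\Big).\tag{7}$$

Thus $\|f_\pm\|_H\le Cr^{m-\beta}$ if $m<\beta$, and $\|f_\pm\|_H\le C(1+\log(1/r))^{1/q}$ if $m=\beta$.

*Choose $r$.* Both $Q$ and $P$ are positive, so $Qf_--Pf_+\le Qs-Ps\le Qf_+-Pf_-$. By (6),

$$|Qs-Ps|\le D\max_\pm\|f_\pm\|_H+Cr^{m+c}.$$

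Take $r=\frac13D^{1/(c+\beta)}$. Both terms are then at most $C\Psi(D)$. ∎

### B.3 The examples

*Proof of Corollary 3.2.* We check Definition 2.1 in each case.

(i) Take $\Sigma=\{0\}$ and $c=d$, so that $\beta=\tau-d/2$. A derivative of order $i\le k$ of $|z|^{m_j}\omega_j(z/|z|)$ is homogeneous of degree $m_j-i$. It is therefore $O(|z|^{m-i})$ on the unit ball. The product rule gives (2).

(ii) Take $\Sigma=\{u_0\}$, $m=0$ and $c=2$, so that $\beta=0$. The map $Z$ is injective and its derivative at $u_0$ is invertible. Hence $|Z(u)|\ge\kappa|u-u_0|$ on the compact support of $b$, where the first two derivatives of $Z$ are also bounded. The $i$-th derivatives of $w\mapsto\omega(w/|w|)$ are $O(|w|^{-i})$ for $i\le2$. The chain and product rules give (2).

(iii) By linearity let $s=b\mathbf 1_\Pi$. Take $\Sigma=\partial\Pi$, $m=0$ and $c=1$, so that $\beta=1$. Off $\Sigma$, the function $s$ is locally $b$ or $0$, and $\varrho\le\sqrt2$ on the square. So (2) holds with $B=2\|b\|_{C^2}$. The curve $\partial\Pi$ has length at most 4, so $\{\varrho<t\}$ is covered by at most $5/t$ discs of radius $2t$. Thus (3) holds with $M=20\pi$. ∎

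*Proof of Corollary 4.1.* By a finite smooth partition of unity, we may assume that $g$ is supported in $\psi(B(0,1))$ for one chart $\psi$. Take $\Sigma=\psi^{-1}(\Gamma)\cap\bar B(0,1)$, or $\Sigma=\{0\}$ if that set is empty. It lies in a compact piece of a smooth hypersurface, so (3) holds with $c=1$. The derivatives of $g$ off $\Sigma$ are bounded, and $\varrho\le2$ on its support, so (2) holds with $m=0$. Apply Theorem 3.1 with $\beta=\tau-\frac12>0$. ∎

## C SHARPNESS: PROOFS

### C.1 From densities to rules

Define $D(\nu)$ for a probability measure $\nu$ as for a rule. It suffices to find, for a sequence $t\to0$, probability measures $\nu\ll P$ with

$$D(\nu)\le t,\qquad|\nu s-Ps|\ge\kappa\Psi(t).\tag{8}$$

To see this, let $Q_N$ be the empirical measure of $N$ independent samples from $\nu$. Almost surely the samples are distinct, they avoid a given null set, and $Q_Ns\to\nu s$. Also $D(Q_N)\to D(\nu)$ almost surely. In the square this is the Glivenko–Cantelli theorem. On the sphere it follows from the strong law and the compactness of $H^\tau\subset C$.

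So some rule has $D\le2t$ and error at least $\kappa\Psi(t)/2$ on $s$. The function $\Psi$ is increasing on $(0,1]$ and $\Psi(2t)\le2\Psi(t)$, so this error is at least $\kappa\Psi(D)/4$. Finally, $a$ contributes $O(D)=o(\Psi(D))$.

### C.2 The sphere

We work in normal coordinates. Fix an integer $\ell>\tau$, and for $K\ge1$ put

$$I(F)=\iint_{1\le|h|\le2,\ |z|\le K|h|}|\Delta_h^\ell F(z)|\,|h|^{-m-2d}\,dz\,dh.$$

Then $I(S)>0$ for some $K$, by the classical characterization of polynomials through differences. Otherwise, by homogeneity, $\Delta_h^\ell S(z)=0$ for almost every $(z,h)$. Every mollification of $S$ would then have vanishing $\ell$-th differences, and so be a polynomial of degree below $\ell$. These polynomials form a closed subspace of $L^1_{\rm loc}$, so $S$ would be one too.

Fix such a $K$. As $t\to0$, we have $I(t^{-m}s(t\,\cdot))\to|b(0)|\,I(S)$. Choose $R<1/(K+\ell)$ such that $I(t^{-m}s(t\,\cdot))\ge\kappa$ for all $t\le R$.

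For an integer $n\ge1$ and $0<r\le2^{-n}R$, let $E=\{(z,h):r\le|h|\le2^nr,\ |z|\le K|h|\}$. Define a signed measure by

$$\mu(v)=r^{m+d}\iint_E\operatorname{sgn}\big(\Delta_h^\ell s(z)\big)\,\Delta_h^\ell v(z)\,|h|^{-m-2d}\,dz\,dh.$$

It has mass zero and is supported in the unit ball. Expanding $\Delta_h^\ell v$ and translating $z$ shows that its Lebesgue density is at most $2^\ell r^{m+d}\int_{|h|\ge r}|h|^{-m-2d}\,dh\le C$ in modulus. So $\nu=P+\epsilon\mu$ is a probability measure for a fixed $\epsilon>0$ independent of $r$ and $n$.

Rescaling each range $2^jr\le|h|\le2^{j+1}r$, for $0\le j<n$, gives

$$\mu(s)\ge\kappa\,n\,r^{m+d}.$$

For $v\in H^\tau(\mathbb S^d)$, multiply $v$ by a cutoff $\zeta$ equal to 1 on the unit ball. The Cauchy–Schwarz inequality and (5) give

$$|\mu(v)|^2\le Cr^{2(m+d)}\|v\|_H^2\iint_E|h|^{2\tau-2m-3d}\,dz\,dh\le Cr^{2(m+d)}\|v\|_H^2\int_r^{2^nr}t^{2(\beta-m)}\frac{dt}t.$$

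If $m<\beta$, take $n=1$ and $r\to0$. Then (8) holds with $t=Cr^{d+\beta}$.

If $m=\beta$, take $r=2^{-n}R$ and $n\to\infty$. Then (8) holds with $t=Cr^{m+d}\sqrt n$, because $1+\log(1/t)\le Cn$. This proves Theorem 3.3(i). ∎

### C.3 The square

For an axis-parallel square $T$, let $\eta_T$ equal $+1$ on its lower left and upper right quarters, $-1$ on the other two, and $0$ outside $T$. It has mean zero. The function $v\mapsto\int_{[0,v)}\eta_T$ is a product of two tent functions. It vanishes outside $T$ and lies between $0$ and $|T|/4$.

Suppose that $T_1,\dots,T_n\subset[0,1]^2$ are disjoint squares of area at least $t$, with $|\int s\,\eta_{T_j}|\ge\kappa|T_j|$. With suitable signs, the probability density $1+t\sum_j\pm\eta_{T_j}/|T_j|$ defines a measure $\nu$ with

$$D(\nu)\le t/4,\qquad\nu s-Ps\ge\kappa\,n\,t.$$

It remains to find $n\asymp\log(1/t)$ such squares for a point, and $n\asymp t^{-1/2}$ for an edge.

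*A point.* Let $L$ be the derivative of $Z$ at $u_0$, and put $S(z)=\omega(Lz/|Lz|)$. Suppose that $\partial_1\partial_2S$ vanished off the origin. Then $\partial_1S$ would be constant on each vertical line that misses the origin. It is $O(1/|z|)$, so it would be zero. The same holds for $\partial_2S$, contradicting that $\omega$ is nonconstant.

Hence there is a square $T$, contained in an annulus $\{R<|z|<2R\}$, on which $\partial_1\partial_2S$ has a fixed strict sign. Two integrations by parts give $\int S\eta_T\ne0$. The squares $u_0+2^{-j}T$ are disjoint, and $s(u_0+2^{-j}z)\to b(u_0)S(z)$ boundedly on $T$. So they satisfy the required inequality for all $j>j_0$, for some $j_0$. Take $j_0<j\le j_0+n$ and $t=4^{-j_0-n}|T|$. This gives (8) and proves Theorem 3.3(ii).

*An edge.* Translate $u_1$ to the origin. Since $\partial\Pi$ is oblique, some axis-parallel unit square $T$ meets $\Pi$ in a set of positive area contained in one quarter of $T$. Let $e$ be a unit vector along $\partial\Pi$. For $\sqrt t\le R$, put

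$$T_j=\sqrt t\,(T+2je),\qquad1\le j\le\lfloor R/\sqrt t\rfloor.$$

These squares are disjoint, have area $t$, and lie within $CR$ of the origin. The average of $\mathbf 1_\Pi\eta_{T_j}$ over $T_j$ is $\pm|T\cap\Pi|$. By continuity, the average of $s\eta_{T_j}$ differs from $\pm b_1(u_1)|T\cap\Pi|$ by a quantity that tends to zero with $R$, uniformly in $j$ and $t$. Fix $R$ small and let $t\to0$. This gives (8) and proves Theorem 3.3(iii). ∎
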